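# Exact Universality of Polynomial-Time Error Rates for Submatrix Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Submatrix detection asks whether an $n\times n$ matrix of samples from $\mathcal Q$ hides a $k\times k$ principal submatrix of samples from $\mathcal P$. Brennan, Bresler and Huleihel derived the order of its computational threshold from the planted clique conjecture. Their result requires a large deviation condition on the likelihood ratio and loses at least a logarithmic factor.

From the same conjecture, we determine the optimal error of polynomial-time tests up to an additive $o(1)$. For a broad class of pairs, we show that the planted matrix is computationally indistinguishable from a matrix of independent entries with law $(1-k^2/n^2)\mathcal Q+(k^2/n^2)\mathcal P$. The class permits $\mathcal P$ to contain arbitrary outliers of total mass $n^{-1-\varepsilon}$, whereas the earlier condition limits large likelihood ratios to mass $o(n^{-2})$. When the likelihood ratio is polynomially close to one, the optimal error is $2\Phi\big(-k^2\sqrt{\chi^2(\mathcal P\|\mathcal Q)}/(2n)\big)+o(1)$, including inside the critical window. We also show that neither inequality defining the class can be relaxed by a polynomial factor.

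## 1 Introduction

Gaussian biclustering and planted dense subgraph are two instances of one testing problem: decide whether a matrix of samples from $\mathcal Q$ contains a small submatrix of samples from $\mathcal P$. Reductions from planted clique established statistical-computational gaps for these instances in [MW15, HWX15, BBH18].

Brennan, Bresler and Huleihel [BBH19] showed that such gaps are universal. For $k\ge\sqrt n$, their main theorem gives hardness when $k^4d_{\rm KL}(\mathcal P\|\mathcal Q)/n^2\to0$ and the log-likelihood ratio satisfies a large deviation principle (LDP). The LDP has two costs. It keeps the signal away from the threshold, by a factor $\log n$ even for Gaussians. It also forces the likelihood ratio to be bounded outside an event of probability $o(n^{-2})$. The first open problem in [BBH19] asks whether the LDP can be relaxed. We address this together with a finer question.

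**Question 1.1.** *Is there a universal formula for the smallest error that a polynomial-time test can achieve?*

We give such a formula. Within our universality class, an efficient test behaves as though the planted entries had been scattered independently over the matrix. The efficient testing problem therefore becomes a classical mixture detection problem, which the Neyman–Pearson lemma solves.

The closest later work is that of Bresler and Jiang [BJ23]. They showed that planted dense subgraph at constant edge density cannot be distinguished efficiently from an Erdős–Rényi graph of matching density, up to the threshold of the degree variance test. They also obtained Gaussian analogues. Their assumption is the $k$-partite planted clique conjecture of [BB20]. Our theorem needs only the ordinary conjecture, and it covers general pairs, including sparse and heavy-tailed ones.

For planted clique itself, Hirahara and Shimizu [HS24] and Nagda and Raghavendra [NR25] identified the optimal efficient advantage. It is polynomially small in their regime, whereas we study errors strictly between zero and one. Moitra and Wein [MW23] obtained exact efficient error rates for the spiked Wigner model from a strengthened low-degree conjecture.

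### 1.1 Techniques for Average-Case Reductions

Planted clique is assumed hard only when the clique is polynomially below its threshold. To reach the critical window, a reduction must recover this polynomial factor. The Gaussian rotations of [BB20, BJ23] do so by sending each input vertex to a set of output indices. Their partite promise ensures that the sets belonging to clique vertices are disjoint. Without that promise, polynomially many output indices receive a doubled signal. We use two new steps.

- **Cancelling collisions.** A quadratic transformation of Gaussian means subtracts the doubled signal, although the reduction does not know where it is. What remains is invisible in total variation.
- **Planting outliers on revealed indices.** Our reduction stays hard when polynomially many planted indices are revealed. All outliers can be written among these indices, so their distribution is unrestricted.

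### 1.2 Outline of the Paper

Sections 2 and 3 give the definitions and results. Sections 4 and 5 collect tools. Section 6 cancels collisions, and Section 7 proves the main theorem. Section 8 analyzes efficient tests, Section 9 gives members of the class, and Section 10 lists open problems.

### 1.3 Notation

Throughout, $\rho=k/n$ and $\Phi$ is the standard normal distribution function. We write $\mathbf 1_S$ for an indicator vector, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $\|\cdot\|$ for the operator norm. The matrix $Z$ has independent $\mathcal N(0,1)$ entries. A quantity is *negligible* if it is $n^{-\omega(1)}$. Inequalities are asserted for sufficiently large $n$.

## 2 Submatrix Detection and the Universality Class

Let $\mathcal M(n,k,\mathcal P,\mathcal Q)$ be the law of the following matrix. Choose a uniform $k$-subset $S\subseteq[n]$. Then draw entries independently, from $\mathcal P$ on $S\times S$ and from $\mathcal Q$ elsewhere. The problem $\mathrm{SSD}(n,k,\mathcal P,\mathcal Q)$ is to test $\mathcal Q^{\otimes n\times n}$ against this law. The *error* of a test is its Type I plus Type II error. All parameters may depend on $n$ unless declared fixed.

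We write $\mathcal L\approx_c\mathcal L'$ if every sequence of randomized polynomial-time tests accepts $\mathcal L$ and $\mathcal L'$ with probabilities differing by $o(1)$. Our hardness assumption is the one stated in [BBH19].

**Conjecture 2.1 (PC at fixed density $\gamma\in(0,1)$).** *If $\limsup\log_NK<1/2$, then $\mathcal G(N,\gamma)$ is computationally indistinguishable from $\mathcal G(N,\gamma)$ with a clique planted on a uniform $K$-subset.*

**Definition 2.2 (Universality Class).** Fix $\varepsilon\in(0,1/2)$ and $B>0$. The pair $(\mathcal P,\mathcal Q)$ belongs to $\mathrm{UC}(\varepsilon,B)$ at size $k$ if

$$d_{\rm TV}\big(\mathcal P,\,(1-p)\mathcal P_1+p\mathcal R\big)=o(k^{-2}),\qquad \frac{d\mathcal P_1}{d\mathcal Q}=1+g,\qquad |g|\le\eta\le B,$$

where, with $\chi^2=\mathbb E_{\mathcal Q}g^2$ and $s=k^2\chi/n$,

$$s^2\eta^{2/3}\le n^{-\varepsilon}\qquad\text{and}\qquad p(1+s^2)\le n^{-1-\varepsilon}.\tag{1}$$

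We require that $\mathcal Q$ and $\mathcal R$ can be sampled, and $g$ evaluated, in polynomial time.

The outlier distribution $\mathcal R$ is otherwise arbitrary and may be singular with respect to $\mathcal Q$. The critical window is $s=\Theta(1)$. For constant $\eta$, condition (1) places $s$ polynomially below this window. For polynomially small $\eta$, it includes the window and a polynomial range above it.

## 3 Summary of Results

Define the mixture

$$\overline{\mathcal P}=(1-\rho^2)\mathcal Q+\rho^2\mathcal P.$$

We take $k\le n^{2/3}$, a range containing the entire hard region of the phase diagram in [BBH19].

**Theorem 3.1 (Main Theorem).** *Let $k\le n^{2/3}$ and $(\mathcal P,\mathcal Q)\in\mathrm{UC}(\varepsilon,B)$. There is a constant $\gamma=\gamma(\varepsilon,B)$ such that PC at density $\gamma$ implies*

$$\mathcal M(n,k,\mathcal P,\mathcal Q)\ \approx_c\ \overline{\mathcal P}^{\otimes n\times n}.$$

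*If $\eta\to0$, then PC at any one fixed density suffices.*

**Corollary 3.2 (Optimal Polynomial-Time Error).** *Under the assumptions of Theorem 3.1, every polynomial-time test for $\mathrm{SSD}(n,k,\mathcal P,\mathcal Q)$ has error at least $e_n-o(1)$, where*

$$e_n=1-d_{\rm TV}\big(\mathcal Q^{\otimes n^2},\overline{\mathcal P}^{\otimes n^2}\big).$$

*If the likelihood ratio $L=d\mathcal P/d\mathcal Q\in[0,\infty]$ is efficiently computable, then error $e_n+o(1)$ is attained by thresholding at zero the statistic*

$$T_{\rm mix}(M)=\sum_{i,j}\log\big(1-\rho^2+\rho^2L(M_{ij})\big).$$

*If $k^2p\to0$, then $e_n=2\Phi(-s/2)+o(1)$.*

Section 9 shows that the class contains every pair covered by the main theorem of [BBH19] or its UC-A corollary, provided the parameters lie a polynomial factor inside the hard region. The next result holds unconditionally. It shows that Theorem 3.1 fails if $-\varepsilon$ is changed to $+\varepsilon$ in either inequality of (1).

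**Proposition 3.3 (Sharpness).** *Let $k\le n^{2/3}$, let $\mathcal Q$ be uniform on $\{\pm1\}$, and let $g(x)=\chi x$ with $\eta=\chi\le1/2$. Take $\mathcal P=(1-p)\mathcal P_1+p\delta_0$. A polynomial-time test distinguishes the two laws in Theorem 3.1 with error $o(1)$ if either*

1. *$p=0$ and $s^2\eta^{2/3}\to\infty$; or*
2. *$nps^2\to\infty$, $k^2p\to\infty$ and $kp\to0$.*

## 4 Reductions in Total Variation

We use the computational model of [BBH19, BB20]. Algorithms may depend on the numerical parameters, evaluate explicit real expressions exactly, sample Bernoulli and Gaussian variables, and call the oracles in Definition 2.2. The relation $\approx_c$ is preserved by polynomial-time randomized maps and by changes of $o(1)$ in total variation.

Intermediate sizes $N=N(n)$ will be polynomially related to $n$. A distinguisher that succeeds for infinitely many $n$ thus contradicts Conjecture 2.1 along a subsequence on which $N$ increases.

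**Lemma 4.1 ([BBH19]).** *Assume PC at density $\gamma$, and let $K\le N^{1/2-\Omega(1)}$. Then*

$$\mathrm{Bern}(\sqrt\gamma)^{\otimes N\times N}\approx_c\mathcal M\big(N,K,\mathrm{Bern}(1),\mathrm{Bern}(\sqrt\gamma)\big).$$

This is Steps 1 and 2 of their reduction To-Submatrix, applied to a graph on $\lfloor\sqrt\gamma N/2\rfloor$ vertices. Section 6.3 of [BBH19] bounds the total variation error of these steps by $e^{-\Omega(N)}+O(K/\sqrt N)$.

**Fact 4.2 (Gaussian Contractions).** *If $Y\sim\mathcal N(u,I)$ and $F$ is linear with $\|F\|\le1$, then adding independent $\mathcal N(0,I-FF^\top)$ noise to $FY$ gives a sample from $\mathcal N(Fu,I)$.*

We call this *applying the contraction* $F$. It is the rotation step of [BB20]. As a special case, one sample from $\mathcal N(u,I)$ yields $r$ independent samples from $\mathcal N(cu,I)$ whenever $c^2r\le1$.

For $z\in[0,1]$, let $\mathcal P_z$ have density $1+zg$ with respect to $\mathcal Q$. If $z'\le1/2$, then $1+z'g\ge1/2$, so $\chi^2(\mathcal P_z\|\mathcal P_{z'})\le2(z-z')^2\chi^2$. Pinsker's inequality gives

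$$d_{\rm TV}\big(\mathcal P_z^{\otimes n^2},\mathcal P_{z'}^{\otimes n^2}\big)\le n\chi|z-z'|=s|z-z'|/\rho^2.\tag{2}$$

## 5 Rejection Kernels

### 5.1 Kernels with a Binary Input

The first lemma is a form of the multivariate rejection kernel of [BBH19]. Throughout this section, $\mathcal Q'$ can be sampled in polynomial time.

**Lemma 5.1.** *Fix $q\in(0,1)$. Suppose that $L'=d\mathcal P'/d\mathcal Q'$ is efficiently computable and $\Delta=\mathcal P'(L'>1/q)=o(1)$. There is a polynomial-time map sending $\mathrm{Bern}(1)$ to $\mathcal P'$ and $\mathrm{Bern}(q)$ to $\mathcal Q'$, each within $\Delta+e^{-\Omega(n)}$ in total variation.*

*Proof.* Put $\varphi=qL'\mathbf 1\{qL'\le1\}$, so that $\mathbb E_{\mathcal Q'}\varphi=q(1-\Delta)$. Repeatedly draw $w\sim\mathcal Q'$. Accept it with probability $\varphi(w)$ on input 1, and with probability $1-\varphi(w)$ on input 0.

Input 1 produces $\mathcal P'$ conditioned on $L'\le1/q$. Input $\mathrm{Bern}(q(1-\Delta))$ produces exactly $\mathcal Q'$. Stopping after $n$ draws costs $e^{-\Omega(n)}$. ∎

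### 5.2 Kernels with a Gaussian Input

We also need maps that are correct for several input means simultaneously. We follow Lou, Bresler and Pananjady [LBP24, LBP25], who construct a signed kernel and make it a Markov kernel by rejection sampling. Nonlinear transformations of a Gaussian mean, as in Lemma 5.4, appear in [LBP25]. We prove the versions needed here.

Let $\mathrm{He}_d$ be the monic Hermite polynomials. They satisfy $\mathbb E\,\mathrm{He}_d(\xi)=u^d$ for $\xi\sim\mathcal N(u,1)$.

**Lemma 5.2.** *Fix $d_0\in\mathbb N$ and $c>0$, and let $0<\theta\le1$. Let $f_1,\dots,f_{d_0}$ be efficiently computable. Suppose that under $\mathcal Q'$ we have $\mathbb Ef_d=0$ and $\mathbb Ef_d^2=O(\theta^{2d})$, and that $|f_d|\le n^{-c}\theta^d$ except with negligible probability.*

*Then there is a polynomial-time map with the following property, uniformly over $|y|\le2$. On input $\mathcal N(\theta y,1)$, its output law is at negligible total variation distance from the signed measure $(1+\sum_dy^df_d)\mathcal Q'$.*

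*Proof.* Let $\xi\sim\mathcal N(\theta y,1)$ and $w\sim\mathcal Q'$ be independent, and set

$$\Lambda(\xi,w)=1+\sum_{d=1}^{d_0}\mathrm{He}_d(\xi)\,\theta^{-d}f_d(w).$$

Then $\mathbb E_w\Lambda=1$, $\mathbb E_\xi\Lambda=1+\sum_dy^df_d$ and $\mathbb E\Lambda^2=O(1)$.

Let $\widetilde\Lambda$ be $\Lambda$ clipped to $[0,2]$. The two agree when $|\xi|\le\log n$ and all the bounds on $f_d$ hold. By Cauchy–Schwarz, $\Delta(\xi)=\mathbb E_w|\Lambda-\widetilde\Lambda|$ has negligible expectation.

Given $\xi$, draw up to $n$ samples $w$, accepting each with probability $\widetilde\Lambda/2$. Output the first accepted sample, or the last sample if none is accepted.

Note that $|\mathbb E_w\widetilde\Lambda-1|\le\Delta(\xi)$. If $\Delta(\xi)\le1/2$, some sample is accepted except with probability $(3/4)^n$, and its density is within $2\Delta(\xi)$ of $\Lambda(\xi,\cdot)$ in $L^1(\mathcal Q')$. If $\Delta(\xi)>1/2$, every probability density is within $3+\Delta(\xi)\le7\Delta(\xi)$ of $\Lambda(\xi,\cdot)$. Averaging over $\xi$ proves the lemma. ∎

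**Lemma 5.3 (Gaussians to Blocks).** *Fix $c>0$. Let $r\le n^2$ and $0<\theta\le1$ satisfy $\zeta:=\sqrt r\chi+\eta\le n^{-c}\theta$. One polynomial-time map sends $\mathcal N(\theta z,1)$ to within $n^{-10}$ of $\mathcal P_z^{\otimes r}$ for every $z\in[0,1]$.*

*Proof.* Take $\mathcal Q'=\mathcal Q^{\otimes r}$. The target density is $1+\sum_{d\ge1}z^df_d$, where $f_d$ is the $d$th elementary symmetric polynomial in $g(w_1),\dots,g(w_r)$. These functions are centered and orthogonal, with $\mathbb Ef_d^2=\binom rd\chi^{2d}\le\zeta^{2d}$. Truncating at a large constant degree $d_0$ therefore costs $O(n^{-11})$ in $L^2$.

Put $u=\zeta\log^2n$. By Bernstein's inequality, $|\sum_ig(w_i)|\le u$ and $\sum_ig(w_i)^2\le u^2$ except with negligible probability. On this event, $|\sum_ig(w_i)^d|\le u^d$ for every $d\ge1$. Newton's identities and induction then give $|f_d|\le u^d\le n^{-c/2}\theta^d$. Apply Lemma 5.2. ∎

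**Lemma 5.4 (Quadratic Change of Mean).** *Fix $c>0$. Let $\psi(y)=c_1y+c_2y^2$ with $|c_1|,|c_2|\le1$. Let $0<\tau\le1$ and $0<\kappa\le n^{-c}\tau^2$. One polynomial-time map sends $\mathcal N(\tau y,1)$ to within $n^{-10}$ of $\mathcal N(\kappa\psi(y),1)$ for every $|y|\le2$.*

*Proof.* Relative to $\mathcal Q'=\mathcal N(0,1)$, the target density is $\sum_{i\ge0}(\kappa\psi(y))^i\mathrm{He}_i(w)/i!$. Truncating at a large constant index costs $O(n^{-11})$ in $L^2$.

For $d\ge1$, let $f_d$ be the coefficient of $y^d$ in the truncated sum. It involves only $\mathrm{He}_i$ with $i\ge d/2$, with coefficients $O(\kappa^{d/2})=O(n^{-c/2}\tau^d)$. Hence $f_d$ is centered and has second moment $O(\tau^{2d})$. Also $|f_d|\le n^{-c/3}\tau^d$ when $|w|\le\log n$. Apply Lemma 5.2. ∎

## 6 Cancelling Collisions

Let $\mathcal C(N,m,t,\theta)$ be the law of

$$Z+\theta\Big(\mathbf 1_T\mathbf 1_T^\top-\frac{m^2}{N^2}J\Big),$$

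where $T$ is uniform among the $m$-subsets of $[N]$ that contain $[t]$. This is a centered Gaussian submatrix with $t$ revealed indices.

**Theorem 6.1.** *Fix $\delta>0$ and assume PC at any one density. Let $\sqrt N\le m\le N^{2/3-\delta}$ and $a_0=m/\sqrt N$. If $1\le t\le a_0$ and $0<\theta\le N^{-\delta}a_0^{-3/2}$, then $\mathcal C(N,m,t,\theta)\approx_c\mathcal N(0,1)^{\otimes N\times N}$.*

In this section the kernels of Section 5 are used with size parameter $N$.

### 6.1 The Reduction

Set $K=\lfloor N^{1/2-\delta/4}\rfloor$ and $\mu=1/\log N$. Start with the instance in Lemma 4.1 and apply Lemma 5.1 to each entry, with $\mathcal P'=\mathcal N(\mu,1)^{\otimes3}$ and $\mathcal Q'=\mathcal N(0,1)^{\otimes3}$. Here $\Delta=e^{-\Omega(\log^2N)}$. We may therefore take as input three matrices with independent noise,

$$X_i=\mu xx^\top+Z_i,\qquad i=0,1,2.$$

It is hard to distinguish $x=0$ from $x=\mathbf 1_S$, where $S$ is a uniform $K$-subset.

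Define $\pi$ by $(N-t)\big(1-(1-\pi)^K\big)=m-t$, and put $\nu=K\pi$ and $a=N\pi$. Since $t/m\le N^{-1/2}\le m/N$,

$$\nu=\frac mN\Big(1+O\Big(\frac mN\Big)\Big),\qquad N\nu^3=o(1),\qquad a\sim a_0N^{\delta/4},\qquad t\le a\le\sqrt N.\tag{3}$$

The remaining parameters are

$$b=2\sqrt a\log N,\quad \tau=\frac\mu b,\quad \kappa=N^{-\delta/8}\tau^2,\quad \nu'=\frac{\nu(1-\nu)}2,\quad \theta_1=N^{-\delta/4}a^{-3/2}.$$

> **Algorithm** Cancel-Collisions
>
> *Inputs:* matrices $X_0,X_1,X_2$.
>
> 1. Choose $w\in[N]$ uniformly. Form $A\in\{0,1\}^{N\times N}$ whose first $t$ rows equal $\mathbf 1_{\{w\}}^\top$ and whose other entries are independent $\mathrm{Bern}(\pi)$. Put $\bar A=A-\pi J$. Abort if $\|\bar A\|>b$.
> 2. For $i=1,2$, obtain $U_i$ from $X_i$ in three stages:
>    - apply the contraction $X\mapsto\bar AX/b$;
>    - apply Lemma 5.4 to each entry, with $\psi(y)=(y^2+(2\nu-1)y)/2$;
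>    - apply the contraction $X\mapsto X\bar A^\top/b$.
> 3. Apply the contraction sending $(X_0,U_1,U_2)$ to
> $$\frac{\theta_1}\mu\Big[\bar AX_0\bar A^\top+\frac{\nu+\nu'}K\big(\bar AX_0J+JX_0\bar A^\top\big)\Big]-\frac{\theta_1b}\kappa\big(U_1+U_2^\top\big),$$
> and output the result.

The map in Step 3 is a contraction because its norm is at most

$$\frac{\theta_1}\mu(b^2+4ab)+\frac{2\theta_1b}\kappa\le N^{-\delta/8+o(1)}.$$

If $x=0$ and the algorithm does not abort, its output is within $2N^{-8}$ of $Z$ in total variation.

### 6.2 Analysis of a Good Trial

Suppose that $x=\mathbf 1_S$, and put

$$v=Ax,\qquad T=\{u:v_u\ge1\},\qquad D=\{u:v_u=2\}.$$

Call $(w,A)$ *good* if $w\in S$, $\|\bar A\|\le b$, $\max_uv_u\le2$, $|T|=m$ and $|D|\le2m\nu$.

**Lemma 6.2.** *For every $S$, the pair $(w,A)$ is good with probability at least $N^{-2}$.*

*Proof.* We have $w\in S$ with probability $K/N$. Given this event, $|T|-t$ is binomial with integer mean $m-t$. This mean is a mode, so $|T|=m$ with probability at least $1/(N+1)$.

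Given $T$, each $v_u$ with $u\in T\setminus[t]$ is $\mathrm{Bin}(K,\pi)$ conditioned to be positive. It is at least 2 with probability at most $\nu$, and at least 3 with probability at most $\nu^2$. Since $m\nu^2=o(1)$, Markov's inequality and a union bound give $|D|\le2m\nu$ and $\max_u v_u\le2$ with probability at least $1/2-o(1)$.

The first $t$ rows of $\bar A$ form a matrix of norm at most $\sqrt t(1+\pi\sqrt N)\le2\sqrt a$. By the matrix Bernstein inequality [Tro12], the norm of the remaining rows exceeds $u$ with probability at most $2N\exp(-u^2/(2a+2u/3))$. This is negligible for $u=\sqrt a\log N$. Since $K\to\infty$, the lemma follows. ∎

**Lemma 6.3.** *Conditioned on $S$ and on $(w,A)$ being good, the output is within $o(1)$ of $\mathcal C(N,m,t,\theta_1)$ in total variation.*

*Proof.* First fix a good pair, and let $y=\bar Ax=v-\nu\mathbf 1$. The first stage of Step 2 gives independent Gaussian entries with means $\tau y_ux_{u'}$, where $|y_ux_{u'}|\le2$. We have $\psi(0)=0$ and

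$$\psi(v_u-\nu)=\binom{v_u}2+\nu'=\mathbf 1\{u\in D\}+\nu'.$$

Up to total variation $2N^{-8}$, the matrices $X_0,U_1,U_2$ are therefore independent Gaussian matrices with identity covariance, and

$$\mathbb EU_1=\mathbb EU_2=\frac\kappa b(\mathbf 1_D+\nu'\mathbf 1)y^\top.$$

The bracket in Step 3 has mean $\mu\big[yy^\top+(\nu+\nu')(y\mathbf 1^\top+\mathbf 1y^\top)\big]$. The terms containing $\nu'$ cancel in the output. Using $v=\mathbf 1_T+\mathbf 1_D$, the output mean divided by $\theta_1$ is

$$vv^\top-\nu^2J-\mathbf 1_Dy^\top-y\mathbf 1_D^\top=\mathbf 1_T\mathbf 1_T^\top-\nu^2J+E_D,$$

where

$$E_D=-\mathbf 1_D\mathbf 1_D^\top+\nu(\mathbf 1_D\mathbf 1^\top+\mathbf 1\mathbf 1_D^\top).$$

We now average over good pairs. Goodness is invariant under permutations of the last $N-t$ rows of $A$. Thus $T$ is uniform among the $m$-sets containing $[t]$. Given $T$ and $d=|D|$, the set $D$ is a uniform $d$-subset of $T\setminus[t]$.

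Condition on $T$ and $d$. Let $D'$ be an independent copy of $D$, and put $h=|D\cap D'|$. Compare the Gaussian mixture over $D$ with the Gaussian in which $E_D$ is deleted. Their $\chi^2$ divergence is $\mathbb E\exp(\theta_1^2\langle E_D,E_{D'}\rangle)-1$, and

$$\langle E_D,E_{D'}\rangle=h^2-4\nu hd+2\nu^2(Nh+d^2)\le(d+2N\nu^2)h+2\nu^2d^2.$$

Both $d$ and $N\nu^2$ are $O(a_0^2)$, and $\theta_1^2a_0^2=o(1)$. Also $\nu^2d=O(N\nu^4)=o(1)$. The exponent is consequently at most $h+o(1)$. Comparing sampling without and with replacement gives

$$\mathbb Ee^h\le\exp\Big(\frac{(e-1)d^2}{m-t}\Big)=\exp\big(O(N\nu^3)\big)=1+o(1).$$

Hence deleting $E_D$ costs $o(1)$ in total variation.

Finally, by (3), replacing $\nu^2$ with $m^2/N^2$ moves the mean by $O(N\nu^3)=o(1)$ in Frobenius norm. ∎

### 6.3 Proof of Theorem 6.1

Suppose that a test distinguishes $\mathcal C(N,m,t,\theta)$ from $Z$ with constant advantage for infinitely many $N$. We first amplify it.

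By (3), $\theta_1/\theta=\Omega(N^{3\delta/8})$. Fact 4.2 therefore turns an instance with signal $\theta_1$ into $\lceil\log^2N\rceil$ instances with signal $\theta$ and independent noise. Relabel each by an independent uniform permutation fixing $[t]$. The instances are now independent and identically distributed under each hypothesis. Thresholding the fraction accepted gives, by Hoeffding's inequality, a test between $Z$ and $\mathcal C(N,m,t,\theta_1)$ with negligible error.

Run Cancel-Collisions $N^3$ times on the same input, with fresh randomness each time. Accept if the amplified test accepts any output.

If $x=0$, a union bound shows that we accept with probability $o(1)$.

If $x=\mathbf 1_S$, Lemma 6.2 shows that some trial is good with probability $1-o(1)$. Given $S$, the pairs $(w,A)$ are independent of each other and of the input noise. Lemma 6.3 thus applies to the first good trial, which is accepted with probability $1-o(1)$.

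This contradicts PC. ∎

## 7 Average-Case Reduction to Submatrix Detection

Let $\mathcal M_j$ denote $\mathcal M(n,k,\mathcal P_1,\mathcal Q)$ conditioned on the planted set containing $[j]$.

**Proposition 7.1 (Hardness with Revealed Indices).** *Under the assumptions of Theorem 3.1, there is $0\le j\le k$ such that $k^2p=o(j+1)$ and $\mathcal M_j\approx_c\mathcal P_{\rho^2}^{\otimes n\times n}$.*

We prove this in two cases. Both expand entries into blocks, as in [HWX15, BBH19]. It suffices to produce a planted set of size $k$ containing $[j]$, because a final uniform permutation of the other indices then gives $\mathcal M_j$.

### 7.1 Near and Above the Critical Window

Suppose that $s>n^{-\varepsilon/4}$. Since $sn/k^2=\chi\le\eta$, condition (1) gives $s^4\le n^{-3\varepsilon/2}k^2/n$. Set

$$\alpha=2s^2n^{\varepsilon/2}>2,\qquad \ell=\Big\lfloor\frac{k^2}{n\alpha^2}\Big\rfloor=\Omega(n^{\varepsilon/2}),\qquad m=\lfloor k/\ell\rfloor.$$

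Partition $[n]$ into consecutive intervals $I_1,\dots,I_N$. Give $I_1$ size $k-(m-1)\ell\in[\ell,2\ell)$, give $I_N$ a size in $[\ell,2\ell)$, and give all the others size $\ell$. Then $N=n/\ell+O(1)$ and $m=\Omega(n^{1/3})$. Moreover,

$$a_0=\frac m{\sqrt N}\sim\alpha,\qquad \frac{m^3}{N^2}\sim\frac{k^3}{n^2\ell}=O(n^{-\varepsilon/2}).$$

Theorem 6.1 therefore applies with $\delta=\varepsilon/8$, $t=\lfloor a_0\rfloor$ and $\theta=n^{-\varepsilon/8}a_0^{-3/2}$.

The definition of $\alpha$ and condition (1) give

$$\ell\chi\le\frac s{\alpha^2}\le n^{-\varepsilon/4}\alpha^{-3/2},\qquad \eta\le\Big(\frac{n^{-\varepsilon}}{s^2}\Big)^{3/2}\le3n^{-3\varepsilon/4}\alpha^{-3/2}.$$

Hence $2\ell\chi+\eta\le n^{-\varepsilon/9}\theta$.

Let $z_0=m^2/N^2$, and add $\theta z_0$ to every entry of the Gaussian instance. Then use Lemma 5.3 to turn entry $(u,u')$ into the block $I_u\times I_{u'}$. The total error from these kernels is at most $n^{-8}$.

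*Null hypothesis.* The output is $\mathcal P_{z_0}^{\otimes n\times n}$. Since $z_0/\rho^2=1+O(1/m)$, inequality (2) bounds its distance from $\mathcal P_{\rho^2}^{\otimes n\times n}$ by $O(s/m)=O(\rho\ell\chi)=o(1)$.

*Planted hypothesis.* The shifted means are $\theta$ on $T\times T$ and zero elsewhere. The output thus has a $\mathcal P_1$ submatrix on $\bigcup_{u\in T}I_u$ and background $\mathcal Q$. With probability $1-o(1)$ we have $N\notin T$, and then this set has size exactly $k$. It contains $[j]$ for $j=t\ell$. Finally,

$$j=\Omega\Big(\frac{k^2}{s^2n^{1+\varepsilon/2}}\Big)\qquad\text{and}\qquad k^2p\le\frac{k^2}{s^2n^{1+\varepsilon}}=o(j).$$

This case uses PC at an arbitrary fixed density.

### 7.2 Below the Critical Window

Suppose that $s\le n^{-\varepsilon/4}$. By (2), we may use $\mathcal Q^{\otimes n\times n}$ as the null law.

Put $r_0=\lceil24/\varepsilon\rceil$, $q=\frac12(1+B)^{-r_0}$ and $\gamma=q^6$. If $\eta\to0$, we may instead take any fixed $\gamma$ and set $q=\gamma^{1/6}$. In both cases,

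$$\limsup\,(1+\eta)^{r_0}<1/q.\tag{4}$$

Let $\lambda=k^2n^{-1+\varepsilon/8}$. If $\lambda\le1$, take $j=0$ and apply Lemma 5.1 entrywise to the instance of Lemma 4.1 with $(N,K)=(n,k)$. Here $\Delta=0$ and $k^2p=o(1)$, so the proposition follows.

Otherwise, set $\ell=\lceil\lambda\rceil=o(k)$. Write $k=K\ell+j$ with $\ell\le j<2\ell$, and put $N=\lfloor(n-j)/\ell\rfloor$. Then

$$K^2/N=O(n^{-\varepsilon/8}),\qquad \ell\chi\le2n^{-\varepsilon/8},\qquad k^2p=o(j).$$

*Revealing one vertex.* Take the matrix from Lemma 4.1, whose background density is $q^3$. Replace each 1 by $(1,1,1)$. Replace each 0 by a sample of $\mathrm{Bern}(q)^{\otimes3}$ conditioned not to be $(1,1,1)$. This gives three conditionally independent matrices with background density $q$ and the same planted set $S$.

Keep the first matrix. Use the diagonals of the other two as an additional row and column, both indexed by 0. Apart from the missing entry $(0,0)$, the result is an instance with planted set $S\cup\{0\}$.

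*Expanding to blocks.* Let $I_0=[j]$, and let $I_1,\dots,I_N$ be the subsequent intervals of length $\ell$. Use Lemma 5.1 to turn each available entry $(u,u')$ into the block $I_u\times I_{u'}$. Its targets are $\mathcal P_1^{\otimes r}$ and $\mathcal Q^{\otimes r}$, where $r\le2\ell^2$ is the block size. Fill all remaining entries from $\mathcal Q$. Under the planted hypothesis, using $\mathcal Q$ on $I_0\times I_0$ costs at most $j\chi=o(1)$.

It remains to show that $\Delta=o(n^{-2})$ for each block. Put $\sigma=n^{-\varepsilon/16}$, so that $r\chi^2\le8\sigma^4$. Call an entry *large* if $|g|>\sigma$. Under $\mathcal P_1$ this has probability at most $(1+B)\chi^2/\sigma^2$. A block therefore has $r_0$ or more large entries with probability $O(\sigma^{2r_0})=O(n^{-3})$.

Since $\mathbb E_{\mathcal Q}g=0$,

$$\mathbb E_{\mathcal P_1}[g;\,|g|\le\sigma]=\mathbb E_{\mathcal Q}[g^2;\,|g|\le\sigma]-\mathbb E_{\mathcal Q}[g;\,|g|>\sigma]\le2\chi^2/\sigma.$$

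The sum of $g\mathbf 1\{|g|\le\sigma\}$ over a block thus has mean at most $16\sigma^3$, variance at most $16\sigma^4$, and summands bounded by $\sigma$. By Bernstein's inequality, it exceeds $\sqrt\sigma$ with negligible probability.

Outside these two events, the block likelihood ratio is at most $(1+\eta)^{r_0}e^{\sqrt\sigma}$, which is below $1/q$ by (4). This completes the proof of Proposition 7.1. ∎

### 7.3 Planting Outliers and Proof of Theorem 3.1

We may assume that $\mathcal P=(1-p)\mathcal P_1+p\mathcal R$ exactly. Indeed, changing $\mathcal P$ by $o(k^{-2})$ changes $\overline{\mathcal P}$ by $o(n^{-2})$, so it changes both matrix laws by $o(1)$.

> **Algorithm** Plant-Outliers
>
> *Inputs:* a matrix $M$ and the integer $j$ from Proposition 7.1.
>
> 1. Draw $h\sim\mathrm{Poisson}(k^2p)$.
> 2. If $2h\le j$, overwrite entries $(1,2),(3,4),\dots,(2h-1,2h)$ with independent samples from $\mathcal R$.
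> 3. Apply one uniform permutation to both the rows and the columns.

By Markov's inequality, $\mathbb P(2h>j)\le2k^2p/(j+1)=o(1)$. Call a set of matrix positions a *matching* if all its row and column indices, taken together, are distinct.

*Planted hypothesis.* We can generate $\mathcal M(n,k,\mathcal P,\mathcal Q)$ from $\mathcal M(n,k,\mathcal P_1,\mathcal Q)$ by independently overwriting each planted entry with a sample from $\mathcal R$, with probability $p$.

The overwritten positions form a matching except with probability $O(kp+k^3p^2)$. This is $o(1)$ because $k\le n^{2/3}$ and $p\le n^{-1-\varepsilon}$. Their number is $\mathrm{Bin}(k^2,p)$, which is within $p$ of $\mathrm{Poisson}(k^2p)$ in total variation. Given its size, the matching is uniform within the planted set. Hence Plant-Outliers sends $\mathcal M_j$ to within $o(1)$ of $\mathcal M(n,k,\mathcal P,\mathcal Q)$.

*Null hypothesis.* Suppose instead that each of the $n^2$ entries is overwritten with probability $\rho^2p$. The positions form a matching except with probability $O(n\rho^2p+n^3\rho^4p^2)=o(1)$. Their number is again within $o(1)$ of $\mathrm{Poisson}(k^2p)$. So for every $z$, the algorithm sends $\mathcal P_z^{\otimes n\times n}$ to within $o(1)$ of

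$$\big((1-\rho^2p)\mathcal P_z+\rho^2p\mathcal R\big)^{\otimes n\times n}.$$

For $z_1=\rho^2(1-p)/(1-\rho^2p)$, this law is exactly $\overline{\mathcal P}^{\otimes n\times n}$. Since $|z_1-\rho^2|\le\rho^2p$, inequality (2) shows that using $z=\rho^2$ instead costs at most $sp=o(1)$.

Applying Plant-Outliers to both sides of Proposition 7.1 proves the theorem. ∎

## 8 Polynomial-Time Test Statistics

*Proof of Corollary 3.2.* By Theorem 3.1, the error of an efficient test changes by $o(1)$ when the alternative is replaced with $\overline{\mathcal P}^{\otimes n\times n}$. The minimum error for that problem is $e_n$. It is attained by the likelihood ratio test, whose statistic is $T_{\rm mix}$. This test is efficient, so the theorem applies to it as well.

If $k^2p\to0$, we may replace $\overline{\mathcal P}$ with $\mathcal P_{\rho^2}$. The log-likelihood ratio is then $\sum_{i,j}\log(1+\rho^2g(M_{ij}))$. Under the null, the variables $\rho^2g(M_{ij})$ are centered, uniformly $o(1)$, and have total variance $s^2$.

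Along a subsequence with $s\to s_*<\infty$, Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio converges in law to $G\sim\mathcal N(-s_*^2/2,s_*^2)$. Hence

$$e_n\to\mathbb E\min(1,e^G)=2\Phi(-s_*/2).$$

Along a subsequence with $s\to\infty$, the squared Hellinger distance per entry is $\Theta(s^2/n^2)$, so $e_n\to0$. ∎

*Proof of Proposition 3.3.* For part 1 we use a degree variance statistic, as in [BJ23]. Let $\widetilde M=M-\rho^2\chi J$ and

$$U=\frac1n\sum_i\sum_{j\ne j'}\widetilde M_{ij}\widetilde M_{ij'}.$$

Under the product law, $U$ has mean zero and variance at most $2n$.

Under the planted law, condition on $S$. Rows in $S$ have expected sum $k\chi(1-\rho)$, and the other rows have expected sum $-k\chi\rho$. Put $W=k^3\chi^2/n$. Expanding around the entry means gives $\mathbb EU\ge(1-o(1))W$ and $\operatorname{Var}U\le2n+O(W)$. Since $W/\sqrt n=(s^2\eta^{2/3})^{3/4}\to\infty$, thresholding at $W/2$ succeeds by Chebyshev's inequality.

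For part 2, let $I$ be the set of rows containing a zero. Under either law, both $|I|$ and the number of zeros are $(1+o(1))k^2p$ with high probability. Let $V$ be the sum of all entries in these rows, divided by $|I|k\chi$.

Condition on the positions of the zeros, and also on $S$ in the planted case. The mean of $V$ is $1-o(1)$ under the planted law and at most $\rho$ under the product law. In both cases its variance is at most

$$\frac n{|I|k^2\chi^2}=\frac{1+o(1)}{nps^2}=o(1).$$

Thresholding at $1/2$ succeeds. ∎

## 9 Members of the Universality Class

### 9.1 Comparison with the LDP Condition

**Lemma 9.1.** *Suppose that $\mathcal Q$ can be sampled and $L$ evaluated efficiently. Suppose also that $\mathcal P(L>B)=o(k^{-2})$ for a fixed $B\ge2$, and that $d_{\rm KL}(\mathcal P\|\mathcal Q)\le n^{2-\varepsilon}/k^4$. Then $(\mathcal P,\mathcal Q)\in\mathrm{UC}(\varepsilon/2,2B)$ with $p=0$.*

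*Proof.* Let $\mathcal P_1$ have density proportional to $\min(L,B)$. The normalizing constant is $1-o(k^{-2})$, so $d_{\rm TV}(\mathcal P,\mathcal P_1)=o(k^{-2})$ and $|g|\le2B$. For all $x\ge0$,

$$(\min(x,B)-1)^2\le C_B(x\log x-x+1).$$

Therefore $\chi^2=O(d_{\rm KL}(\mathcal P\|\mathcal Q))$ and $s^2=O(n^{-\varepsilon})$. ∎

Let $E_{\mathcal P}$ be the Chernoff exponent of $\log L$ under $\mathcal P$. The first case of the main theorem of [BBH19], and its UC-A corollary, provide a bounded $u\ge d_{\rm KL}(\mathcal P\|\mathcal Q)$ with $E_{\mathcal P}(u)=\Omega(u\log n)$. The function $E_{\mathcal P}$ is convex and vanishes at $d_{\rm KL}(\mathcal P\|\mathcal Q)$. Hence $\mathcal P(L>B)=o(n^{-2})$ for a large constant $B$. The second case of their theorem gives this tail bound directly.

Lemma 9.1 thus covers all these pairs whenever $k^4d_{\rm KL}/n^2$ is polynomially small. When this quantity is $n^{-o(1)}$, the reduction in [BBH19] starts from a clique of size $N^{1/2-o(1)}$, which is outside Conjecture 2.1. In that strip, our theorem applies to pairs with polynomially small $\eta$.

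### 9.2 Examples

Let $k=\lfloor n^\beta\rfloor$ with fixed $\beta\in(1/2,2/3)$. In each example $\eta\to0$, so PC at density $1/2$ suffices.

**Gaussian and other location families.** Let $\mathcal Q=\mathcal N(0,1)$ and $\mathcal P=\mathcal N(\mu,1)$ with $0<\mu=O(n/k^2)$. Clip $L$ to $1\pm2\mu\log n$ and renormalize. This changes $\mathcal P$ negligibly and gives $\chi\sim\mu$. The optimal efficient error is $2\Phi(-k^2\mu/(2n))+o(1)$.

Now let $\mathcal Q$ have a fixed Lipschitz log-density with Fisher information $\mathcal I$, and let $\mathcal P$ be its shift by $\mu$. Then $\eta=O(\mu)$, and $\chi^2\sim\mathcal I\mu^2$ by dominated convergence. The same formula holds with $\mu\sqrt{\mathcal I}$ in place of $\mu$. This includes Laplace, logistic and Cauchy noise.

**Bernoulli entries of any sparsity.** Let $\mathcal Q=\mathrm{Bern}(q)$ and $\mathcal P=\mathrm{Bern}((1+\eta)q)$, where $q\le1/2$ and $\eta\le n^{-\Omega(1)}$. Then

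$$s^2=\frac{k^4\eta^2q}{n^2(1-q)}.$$

Whenever $s=O(1)$, the optimal efficient error is $2\Phi(-s/2)+o(1)$.

**Contaminated Gaussians.** Let $\mathcal Q=\mathcal N(0,1)$ and

$$\mathcal P=(1-p)\mathcal N(\mu,1)+p\,\mathcal N(\sqrt{4r\log n},1).$$

Take $\mu>0$ with $k\mu^2/\log n\to\infty$ and $k^2\mu/n\to0$. Let $\rho^2p=n^{-2b}$, with fixed $b\in(3/2-\beta,1)$ and fixed $r>0$. This pair belongs to the class, and exhaustive search detects the submatrix for every $r$.

Since $s\to0$, inequality (2) reduces $e_n$ to the error of sparse normal mixture detection from $n^2$ samples. For $b\in(3/4,1)$, the detection boundary of that problem is

$$r=(1-\sqrt{1-b})^2$$

by [Ing97, DJ04]. The optimal efficient error therefore tends to one below this curve and to zero above it. Here a classical statistical boundary is an exact computational threshold.

## 10 Further Questions

- **The critical window for constant likelihood ratios.** For $\mathcal P=\mathrm{Bern}(2q)$ and $\mathcal Q=\mathrm{Bern}(q)$, Theorem 3.1 still requires $s$ to be polynomially small. Does the formula $2\Phi(-s/2)$ hold for this pair when $s=\Theta(1)$?
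- **More frequent outliers.** Proposition 3.3 limits indistinguishability from $\overline{\mathcal P}^{\otimes n\times n}$ when $s\ge1$. It does not exclude hardness with more outliers when $s\to0$. In particular, our theorem does not reach the log-density regime of planted dense subgraph.
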